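# Server content along a line of discrete-time group-arrival batch-service queues with single and multiple vacation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a packet network, the batches that leave one node are the groups that arrive at the next. We study a line of identical discrete-time nodes with the $(a,b)$ rule and server vacations, fed by compound Bernoulli traffic. All distributions are light-tailed, and service times have unbounded support.

For finite $b$ and traffic intensity below one, the server content at node $n$ converges in distribution to $b$, however the service time depends on the batch size. Suppose further that the mean and the random fluctuations of the service time are both of the order of the batch size, in a sense made precise below, and that the load stays bounded away from one as $b$ grows. Then the batch carrying a packet grows exponentially along the line, and $\Theta(\log b)$ nodes fill it almost completely, at every fixed positive load.

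For $b=\infty$ and size-independent service, the vacation rule decides the order of growth. With multiple vacations of unbounded, aperiodic length, the server content divided by $\sqrt n$ has an explicit Rayleigh limit. With a single vacation, its mean is of order $\sqrt{n/\log n}$.

## 1. Introduction

Batch-service queues describe links and processors that handle several packets in one operation. Under the general bulk service rule of Neuts [3], a service starts only when $a$ packets are waiting, and it carries at most $b$. A server that finds too few packets may leave for one vacation or for a sequence of vacations.

Letting the service time depend on the batch size has been proposed as a way of reducing congestion; see Banerjee and Gupta [4]. Nandy and Pradhan [2] combined this feature with vacations in discrete time. Pradhan and Nandy [1] added group arrivals and obtained the joint distribution of queue length and server content. For related models, Inoue [5] and Takine [6] treated unbounded capacity, and Xu et al. [7] studied optimal control. All these works concern one node.

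Batch service turns the arriving groups into new groups, which the next node must serve. A designer therefore needs to know whether the server content computed at the first node describes the rest of the route.

Long lines are well understood for some other queues. The output of many exponential servers in series converges to a Poisson process (Mountford and Prabhakar [8]). Queues with suitable random service capacities have explicit fixed points (Martin [9]). Vvedenskaya and Sukhov [10] studied lines in which each customer keeps its service time, and Vellambi et al. [11] studied lines with finite buffers. These results do not cover the $(a,b)$ rule.

In this paper we place the node of [1] in series. All distributions are light-tailed, and service times have unbounded support. We prove three results.

1. **Finite capacity (Theorem 5.1).** If the traffic intensity is below one, the fraction of full batches tends to one along the line. Thus the shorter service of small batches eventually goes unused. Under the proportionality conditions (H1) and (H2) of Section 3, batch sizes grow exponentially, and the number of nodes needed to fill a batch almost completely is of order $\log b$.
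2. **Multiple vacation (Theorem 6.1).** For $b=\infty$, size-independent service, and unbounded aperiodic vacations, the server content grows like $\sqrt n$. We give the constant and the limit law.
3. **Single vacation (Theorem 7.1).** For $b=\infty$ and size-independent service, the mean server content is of order $\sqrt{n/\log n}$.

The two vacation rules differ for the following reason. Under multiple vacation, two batches merge whenever they arrive during the same vacation. Under single vacation, they can merge only if a third batch has just set the server in motion.

The Rayleigh law and the heat equation for gaps are known for coalescing diffusions (Doering and ben-Avraham [12], Spouge [13]). A logarithmic correction for three-body reactions of independent walks was predicted by Krapivsky [14] and Lee [15]. Our batches also delay one another, and their service and vacation laws are general. Section 7 borrows the following tools:

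- the wedge function of Varadhan and Williams [16], corrected in the manner of Aspandiiarov et al. [17];
- the idea of priority classes from multi-class queues [18];
- the Brownian approximation of queues in series of Glynn and Whitt [19].

Section 2 describes an application, Section 3 the model and Section 4 its governing relations. Sections 5–7 prove the three theorems. Section 8 gives performance measures and examples, and Section 9 concludes.

## 2. Practical application of the queueing system

In a multi-hop wireless route, each relay packs its waiting packets under one header. A transmission error forces the whole frame to be repeated, so both the mean and the spread of the service time grow with the frame length. A lightly loaded first hop sends short frames, which suggests that a large frame limit $b$ is harmless. Theorem 5.1 shows that this conclusion fails on a route of more than a constant multiple of $\log b$ hops.

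When a fixed overhead dominates the transmission time, service is size-independent. Theorems 6.1 and 7.1 then show how the sleep or maintenance rule of the relays affects the number of headers sent.

## 3. Model description

- *Discrete-time set up.* Nodes $1,2,\dots$ have infinite FIFO buffers and are empty at epoch $0$. A batch completed at node $j$ joins node $j+1$ at the same epoch, before the server there acts. A fixed transfer time, as in the late arrival system of [1], only shifts the clock of each node.

- *Arrival process.* At each epoch $t\ge1$, a group arrives at node 1 with probability $\lambda>0$. Group sizes are i.i.d. with mean $\bar g$. Put $\Lambda=\lambda\bar g$.

- *Batch-service rule.* An available server that finds $x\ge a$ packets serves $\min(x,b)$ of them, where $1\le a\le b\le\infty$ and $a$ is finite. No packet joins a service in progress.

- *Service process.* A batch of size $r$ takes time $T_r$, with mean $s_r$.

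- *Vacation process.* A server that finds fewer than $a$ packets after a service takes a vacation of length $V$. Under *single vacation* it then stays dormant until $a$ packets are present. Under *multiple vacation* it repeats vacations until it finds at least $a$. At epoch $0$ it is dormant in the first case and begins a vacation in the second.

- *Standing assumptions.* Group sizes, service times and vacations are independent positive integers, each with a finite exponential moment. If $b<\infty$, then $\rho=\Lambda s_b/b<1$.

Let $N_n(t,r)$ be the number of batches of size $r$ completed at node $n$ by epoch $t$. Fix any sequence $t\to\infty$ along which all the limits
$$\nu_n(r)=\lim_t E N_n(t,r)/t$$
exist. Our results hold for every such sequence, with the same constants. Put $\nu_n=\sum_r\nu_n(r)$. Section 4 shows that
$$\sum_r r\,\nu_n(r)=\Lambda \tag{1}$$
in all cases considered.

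The *server content distribution at service completion* and its mean are
$$p_n(r)=\nu_n(r)/\nu_n,\qquad \bar r_n=\Lambda/\nu_n .$$
The *server content distribution seen by a packet* and its mean are
$$\hat p_n(r)=r\nu_n(r)/\Lambda,\qquad \hat r_n=\sum_r r\,\hat p_n(r).$$

To compare different capacities, we fix a family $(T_r)_{r\ge a}$ and use two conditions.

**(H1)** $q(K):=\inf_r P(T_r>Kr)>0$ for every $K>0$.

**(H2)** $\sup_r ET_r^2/r^2<\infty$, and there are $r_0\ge a$ and $\rho_0<1$ such that $\Lambda s_r\le\rho_0r$ for $r\ge r_0$.

If $b<\infty$ is fixed and only $r\le b$ is considered, (H2) holds with $r_0=b$. In that case (H1) just says that $T_a,\dots,T_b$ have unbounded support.

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the node number or on $t$.

## 4. Governing relations

### 4.1 Finite capacity

Let $Z_j(t)$ be the number of packets in nodes $1,\dots,j$ at epoch $t$, and put $Z_0=0$.

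**Lemma 4.1.** *Assume (H2) and $r_0\le b<\infty$. There are $\theta\in(0,1)$ and $C$, independent of $b$, such that*
$$\limsup_t\frac1t\sum_{u<t}E\,(Z_n(u)+1)^\theta\le C^n .$$
*Moreover, (1) holds.*

**Proof.** Divide the life of node $j$ into steps, each a service, a vacation or one dormant slot. Consider a step that starts at $\tau$, has length $D$ and serves $r\ge0$ packets. Put $Z=Z_j(\tau)+1\ge r+1$. If $A$ packets enter the line during the step, then $Z$ becomes $Z'=Z-r+A$. Given the past,
$$EA=\Lambda ED,\qquad E(A-r)^2\le C(r+1)^2 .$$
For $x\ge0$ we have $x^{1+\theta}\le1+(1+\theta)(x-1)+\theta(x-1)^2$. Taking $x=Z'/Z$ gives
$$EZ'^{\,1+\theta}-Z^{1+\theta}\le Z^\theta\big[(1+\theta)(\Lambda ED-r)+C\theta(r+1)\big]. \tag{2}$$
By Jensen's inequality, the expected sum of $(Z_j(u)+1)^\theta$ over the step is at most
$$E\big[D(Z+\Lambda D)^\theta\big]\le C(r+1)Z^\theta. \tag{3}$$

Choose $\theta$ so small that the right side of (2) is at most $-crZ^\theta$ whenever $r\ge r_0$. If $r<r_0$, then (2) and (3) are both at most $CZ^\theta$. In that case node $j$ holds fewer than $r_0$ packets at $\tau$, so $Z\le Z_{j-1}(\tau)+r_0$.

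Sum (2) over the steps that start before $t$, and then use (3). This gives
$$\sum_{u<t}E(Z_j(u)+1)^\theta\le C+C\sum_{u<t}E(Z_{j-1}(u)+1)^\theta ,$$
which proves the bound.

Finally, $Z_n$ falls by at most $b$ per slot. If $Z_n(t)\ge\delta t$, it therefore stays at least $\delta t/2$ for $\delta t/(2b)$ slots. Hence $P(Z_n(t)\ge\delta t)=O(t^{-\theta})$. Since $Z_n(t)$ is at most the total input, $EZ_n(t)=o(t)$, and (1) follows. ∎

At a node $j+1\ge2$, call the start of a service of size less than $b$ a *reset*. A reset empties the queue. The resets cut the arriving batches into *runs*; a batch arriving at the epoch of a reset belongs to the earlier run. A completed run of total size $M$ is served as $\lfloor M/b\rfloor$ full batches and one batch of size $M\bmod b$.

Let $\psi$ be concave on $[0,b]$ with $\psi(0)=\psi(b)=0$, and extend it with period $b$. For a finite collection $S$ of batches, define
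$$\operatorname{gain}(S)=\sum_{k\in S}\psi(r_k)-\psi\Big(\sum_{k\in S}r_k\Big),\qquad \Psi_j=\sum_r\psi(r)\nu_j(r).$$

**Lemma 4.2.** *The gain is nonnegative and superadditive over disjoint collections, and*
$$\Psi_j-\Psi_{j+1}\ge\limsup_t\frac1t\,E\sum_S\operatorname{gain}(S), \tag{4}$$
*where $S$ ranges over the runs of node $j+1$, restricted to arrivals by epoch $t$. In particular, $\hat r_n$ is nondecreasing in $n$.*

**Proof.** For $x,y\in[0,b]$, the pair $(\min(x+y,b),(x+y-b)^+)$ majorizes $(x,y)$. So the periodic function $\psi$ is subadditive, which gives the first assertion.

Every non-full batch completed by $t$ comes from a distinct completed run, and $\psi\ge0$. This gives (4). For $\psi(r)=r(b-r)$ we have $\Psi_j=\Lambda(b-\hat r_j)$, which gives the last assertion. ∎

### 4.2 Unbounded capacity

Let $b=\infty$, and let every $T_r$ have the law of $T$, with mean $s$. Label the batches leaving node 1 by $k=1,2,\dots$. Each has at least $a$ packets and is never split. When several labels are served together, the smallest stays *live* and the others are *absorbed*. Thus $\nu_n$ is nonincreasing.

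Write $x_k(j)$ for the epoch at which label $k$ leaves node $j$. For $j\ge2$, attach independent copies $T_{k,j}$ and $V_{k,j}$ to each label. They are used for its service and for the vacation, if any, that immediately follows. If $k$ is live after node $j$, then
$$x_k(j)=x_k(j-1)+W_{k,j}+T_{k,j}. \tag{5}$$
The wait $W_{k,j}$ is the remainder of the service or vacation in progress when $k$ arrives. At most one such activity starts at each epoch. So, given everything at the earlier nodes,
$$P(W_{k,j}>w)\le\sum_{u>w}\big[P(T>u)+P(V>u)\big]\le Ce^{-cw}. \tag{6}$$

It follows that the time a packet spends in the first $n$ nodes has an exponential tail, uniformly over packets. (At node 1, add the time needed for $a-1$ further arrivals.) If packets $i$ and $i+d$ leave node $n$ together, the time spent by $i$ is at least the time between their arrivals. So the fraction of packets in batches larger than $2d$ tends to zero as $d\to\infty$, and (1) holds.

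## 5. Server content with batch-size-dependent service

**Theorem 5.1.** *Let $b<\infty$, with either vacation rule.*

*(i) If $T_a,\dots,T_b$ have unbounded support, then $p_n(b)\to1$ as $n\to\infty$.*

*(ii) Assume (H1) and (H2). There are $c,C,\theta>0$ such that, for all $b\ge r_0$ and $n\ge1$,*
$$\hat r_n\ge\min\{e^{c(n-1)},\,b/4\},\qquad \sum_r r^\theta\,\hat p_n(r)\le C^n. \tag{7}$$
*For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all sufficiently large $b$,*
$$c\log b\le\min\{n:\hat r_n\ge(1-\varepsilon)b\}\le C_\varepsilon\log b. \tag{8}$$

The input to a distant node is strongly dependent and may contain batches of very different sizes. The next lemma needs no information about its structure. Take $\psi(r)=r\log(b/r)$, and call a batch *light* if its size is at most $(1-\varepsilon)b$.

**Lemma 5.2.** *If $\sum_{r\le(1-\varepsilon)b}\hat p_j(r)\ge\varepsilon$, then*
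$$\Psi_j-\Psi_{j+1}\ge\frac{\Lambda\varepsilon^3}{12}\,q(3K),\qquad\text{where } K=\frac8{\varepsilon\Lambda}.$$

**Proof.** *Step 1: the gain of a run.* Let $x\le y$ be light sizes. If $x+y\le b$, their gain is at least $(x+y)\log\frac{x+y}{y}\ge x$. If $x+y>b$, their gain is
$$\psi(x)+\psi(y)-\psi(x+y-b)-\psi(b)\ge\frac{(b-x)(b-y)}b\ge\varepsilon^2x,$$
because $\psi''\le-1/b$ on $(0,b)$.

Suppose the light batches of a run have total size $M$ and largest size $M^*$. Pair them off in decreasing order of size. By superadditivity, the gain of the run is at least $\varepsilon^2(M-M^*)/2$.

Call a light batch of size $r$ *successful* if the other light batches of its run have total size at least $r/2$. The successful batches of a run have total size at most $3(M-M^*)$. Therefore
$$\operatorname{gain}(S)\ge\frac{\varepsilon^2}6\times(\text{total size of the successful batches in }S). \tag{9}$$

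*Step 2: many light batches have neighbours.* Let the light batches arrive at node $j+1$ at epochs $t_k$, with sizes $r_k$. Call $k$ *good* if both of the following hold.

- (A) Some earlier light batch $i$ has $r_i\ge r_k/2$ and $t_k-t_i\le Kr_i$.
- (B) The light batches arriving in $(t_k,t_k+Kr_k]$ have total size at least $r_k$.

List the light batches that arrive by $t$ and violate (A). For consecutive members $i<k$ of the list, either $t_k-t_i>Kr_i$ or $r_k>2r_i$. Cut the list wherever the first alternative holds. The total size of each piece is at most twice its last size, and these last sizes sum to at most $t/K+b$. So the list has total size at most $2t/K+2b$.

Next take the first batch $k$ that violates (B). The interval $[t_k,t_k+Kr_k]$ contains light batches of total size less than $2r_k$. Repeat with the first violator after this interval, and so on. The intervals are disjoint, so the violators of (B) arriving by $t$ also have total size at most $2t/K+2b$.

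Hence the good batches arriving by $t-Kb$ have expected total size at least
$$\varepsilon\Lambda t-4t/K-o(t)=\varepsilon\Lambda t/2-o(t).$$

*Step 3: a good batch is often successful.* Condition on the whole input to node $j+1$. Let $k$ be good, and take $i$ from (A). Let $y$ be the first service start at or after $t_i$. That service has size at least $r_i$, so it lasts more than $3Kr_i$ with probability at least $q(3K)$.

We have $t_k+Kr_k\le t_i+3Kr_i$. So on this event no service starts in $[t_i,t_k+Kr_k]$, except possibly at $y$. If $y\ge t_k$, then $i$ and $k$ are in the same run. If $y<t_k$, then $k$ is in the same run as the batches in (B). In both cases $k$ is successful.

Combining Steps 2 and 3 with (9) and (4) proves the lemma. ∎

**Proof of Theorem 5.1.** We have
$$\Psi_j/\Lambda=\log b-\sum_r\hat p_j(r)\log r\in[0,\log b].$$
So the hypothesis of Lemma 5.2 holds at no more than $12\log b/(\varepsilon^3q(3K))$ nodes. At any other node, $\hat r_j\ge(1-\varepsilon)^2b$. By Lemma 4.2, this inequality persists at all later nodes.

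Since $\varepsilon$ is arbitrary, the upper bound in (8) follows. For fixed $b$ we also obtain $\hat r_n\to b$. Hence $\hat p_n(b)\to1$ and $p_n(b)\to1$, which is (i).

Now take $\varepsilon=1/2$. If $\hat r_n<b/4$, Lemma 5.2 applies at every node before $n$. Then $\sum_r\hat p_n(r)\log r\ge c(n-1)$, and Jensen's inequality gives the first part of (7).

During a service of size $r$ at node $n$ we have $Z_n\ge r$. Lemma 4.1 therefore gives $\sum_r r^\theta s_r\nu_n(r)\le C^n$. Since $s_r\ge q(1)r$, the second part of (7) follows. It implies $\hat r_n\le b^{1-\theta}C^n$, which gives the lower bound in (8). ∎

**Remark 1.** Some randomness in the service time is necessary. If all $T_r$ equal one constant and $V\equiv1$, no batch ever waits after node 1, and $p_n=p_1$ for all $n$.

## 6. Server content distribution under multiple vacation

Let $R$ be the stationary residual vacation, with $P(R=i)=P(V>i)/EV$ for $i\ge0$. Put
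$$\sigma^2=\operatorname{Var}T+\operatorname{Var}R.$$

**Theorem 6.1.** *Let $b=\infty$, with size-independent service and multiple vacation. Suppose that $T$ and $V$ have unbounded support and that $V$ is aperiodic. Then, as $n\to\infty$,*
$$\bar r_n\sim\Lambda\sigma\sqrt{\pi n},\qquad \sum_{r>y\sqrt n}p_n(r)\to\exp\Big(-\frac{y^2}{4\Lambda^2\sigma^2}\Big)\quad(y>0).$$

Let $G_{i,j}^d$ be the time between the departures of packets $i$ and $i+d$ from node $j$. Pass to a further subsequence of $t$ along which the averaged laws of all these variables converge. Define
$$F_j^d(\varphi)=\lim_t\frac1{\Lambda t}\sum_{i\le\Lambda t}E\big[\varphi(G^d_{i,j});\,G^d_{i,j}>0\big],\qquad F_j=F_j^1 .$$
We write $w$ for the argument of $\varphi$. Counting packets in each batch, and using the tail bounds of Section 4.2, we have
$$F_j^d(1)=\frac1\Lambda\sum_r\min(r,d)\,\nu_j(r),\qquad \alpha_j:=F_j(1)=\frac{\nu_j}\Lambda,\qquad F_j(w)=\frac1\Lambda. \tag{10}$$

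**Lemma 6.2.** *There is $c_0>0$ such that the following hold with $\kappa_j=F_j(e^{-c_0w})$. If $\varphi$ is bounded, has three bounded derivatives and $\varphi(0)=0$, then*
$$\big|F_{j+1}^d(\varphi)-F_j^d(\varphi+\sigma^2\varphi'')\big|\le Cd\,\big[\alpha_j\|\varphi'''\|_\infty+\kappa_j(\|\varphi'\|_\infty+\|\varphi''\|_\infty)\big]. \tag{11}$$
*Moreover, $\sum_{j\ge J}\kappa_j\le C\alpha_J$ for every $J$.*

**Proof.** Condition on nodes $1,\dots,j$. For a live label $k$, let $\gamma_k$ be its gap to the preceding live label, and put $\Delta_k=x_k(j+1)-x_k(j)$.

By (6), with probability at least $1-Ce^{-c\gamma_k}$ the preceding label leaves node $j+1$ at least $\gamma_k/2$ slots before $k$ arrives. The vacations then form a fresh renewal process. By Kendall's theorem [23, Theorem 15.1.1], the renewal probabilities of an aperiodic law with an exponential moment converge exponentially fast. The residual life therefore converges to $R$ exponentially fast in total variation.

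So, outside an event of probability $Ce^{-c\gamma_k}$, $\Delta_k$ can be coupled to equal a copy of $R+T$ that is independent of the $\Delta_l$ with $l<k$. For live labels $l<k$, put $D=\Delta_k-\Delta_l$. By (6), $D$ has uniformly exponential tails, and
$$|ED|+|ED^2-2\sigma^2|\le C(e^{-c_0\gamma_k}+e^{-c_0\gamma_l}). \tag{12}$$
A batch contains exactly one member of at most $2d$ pairs $(i,i+d)$, and $F_j^d(1)\le d\alpha_j$. Taylor's formula now gives (11).

For $\chi(w)=w/(1+w)$, the Taylor remainder at $w$ has expectation $O((1+w)^{-4})$. So (12) gives, for some constant $w_1$,
$$F_{j+1}(\chi)-F_j(\chi)\le-\sigma^2F_j\big((1+w)^{-3}\big)+CF_j(1_{\{w\le w_1\}}). \tag{13}$$

Consider consecutive live labels $l<k$ with gap at most $w_1$. Condition on the history up to the start of the service containing the predecessor of $l$. If $l$ has already arrived, it is absorbed.

Otherwise, $l$ waits at least $w_1$ with probability at least $c$, and then $k$ is absorbed. This bound is uniform in the time left until $l$ arrives. For bounded times it holds because $T$ is unbounded. For large times it holds because the wait converges to $R$, which is unbounded.

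Hence $F_j(1_{\{w\le w_1\}})\le C(\alpha_j-\alpha_{j+1})$. Summing (13) over $j\ge J$ proves the last assertion. ∎

**Proof of Theorem 6.1.** Apply (11) to $\varphi=1-e^{-w/\ell}$ and sum over $j$. For $J<n\le\ell^3$ this gives
$$\sum_{j=J}^{n-1}F_j(e^{-w/\ell})\le C\ell^2\alpha_J. \tag{14}$$
By (10), $\alpha_j\le F_j(e^{-w/\ell})+1/(\Lambda\ell)$. Taking $\ell=\delta\sqrt n$, we obtain for large $n$
$$\alpha_{2n}\le\frac C{\delta\sqrt n}+C\delta^2\alpha_n .$$
Choose $\delta$ with $C\delta^2\le1/2$ and iterate. This gives $\alpha_n\le C/\sqrt n$.

Now let $d=1$ or $d=\lfloor y\sqrt n\rfloor$. We claim that
$$F_n^d(1)=\operatorname{erf}\Big(\frac d{2\Lambda\sigma\sqrt n}\Big)+o\Big(\frac d{\sqrt n}\Big). \tag{15}$$
Fix a small $\delta>0$. Take $j_*\in[n/2,n]$ and $n'\in[j_*+\delta^3n,2n]$, and put
$$\varphi_j(w)=\operatorname{erf}\Big(\frac w{2\sigma\sqrt{n'-j}}\Big).$$
This function solves $\partial_j\varphi_j+\sigma^2\varphi_j''=0$. For $j\le j_*$, its $i$th derivative in $w$ is $O_\delta(n^{-i/2})$. Telescoping (11) from a fixed node $J$ gives
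$$\big|F_{j_*}^d(\varphi_{j_*})-F_J^d(\varphi_J)\big|\le C_\delta\frac d{\sqrt n}\big(\alpha_J+o(1)\big).$$
We also have
$$F_J^d(\varphi_J)=\operatorname{erf}\Big(\frac d{2\Lambda\sigma\sqrt{n'}}\Big)+o\Big(\frac d{\sqrt n}\Big).$$
For $d=1$ this follows from (10) and dominated convergence. For $d=\lfloor y\sqrt n\rfloor$ it follows from the law of large numbers, since $G_{i,J}^d/d\to1/\Lambda$. Letting $n\to\infty$ and then $J\to\infty$, we conclude that
$$F_{j_*}^d(\varphi_{j_*})=\operatorname{erf}\Big(\frac d{2\Lambda\sigma\sqrt{n'}}\Big)+o\Big(\frac d{\sqrt n}\Big). \tag{16}$$

For the lower bound in (15), take $j_*=n$ and $n'=(1+\delta)n$, use $\varphi_n\le1$, and let $\delta\to0$.

For the upper bound, take $\ell=\delta\sqrt n$. By (14), some $j_*\in[(1-\delta)n,n]$ has $F_{j_*}(1_{\{w\le\ell\}})\le C\delta/\sqrt n$. Put $n'=j_*+\delta^3n$. Each gap is spanned by at most $d$ pairs, and merged packets never separate. So
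$$F_n^d(1)\le F_{j_*}^d(1)\le\frac{F_{j_*}^d(\varphi_{j_*})}{\operatorname{erf}\big(1/(2\sigma\sqrt\delta)\big)}+\frac{C\delta d}{\sqrt n}.$$
Apply (16) and let $\delta\to0$. This proves (15).

The case $d=1$ of (15) gives the mean. The other case, together with (10), gives
$$\sum_r\min(r/\sqrt n,\,y)\,p_n(r)\to\Lambda\sigma\sqrt\pi\,\operatorname{erf}\Big(\frac y{2\Lambda\sigma}\Big).$$
These functions of $y$ are concave and the limit is differentiable. Their right derivatives therefore converge, which is the stated limit law. ∎

## 7. Mean server content under single vacation

**Theorem 7.1.** *Let $b=\infty$, with size-independent service and single vacation. If $T$ has unbounded support, there are $c,C>0$ such that*
$$c\sqrt{\frac n{\log n}}\le\bar r_n\le C\sqrt{\frac n{\log n}}\qquad(n\ge2).$$

Nothing beyond the standing assumptions is required of $V$. The choice $V\equiv1$ gives a line without vacations.

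Both bounds use one function of two consecutive gaps $u$ (in front) and $v$ (behind). Put
$$z=u+e^{i\pi/3}v,\qquad h(u,v)=\log|z|-\frac{\arg z}{\sqrt3},\qquad \mathcal L=\partial_u^2-\partial_u\partial_v+\partial_v^2 .$$
The operator $\mathcal L$ is $3/4$ times the Laplacian in $z$, and $h=\operatorname{Re}[(1+i/\sqrt3)\log z]$. On the quadrant without its corner, $|h-\log(u+v)|\le1$, and differentiation gives
$$\mathcal Lh=0,\qquad \partial_uh\ge\frac1{|z|},\qquad(\partial_u-\partial_v)h\big|_{u=0}=0,\qquad\partial_vh\big|_{v=0}=0. \tag{17}$$
Write $\sigma_T^2=\operatorname{Var}T$.

### 7.1 Upper bound on the batch rate

**Lemma 7.2.** *Take three consecutive live labels after some node, and condition on the history of the line up to that node. Let $\ell\ge2$. Until one of the three is absorbed, the expected number of nodes after which their gaps satisfy $u+v\le\ell$ is at most $C\ell^2\log\ell$.*

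**Proof.** Say that the triple *dies* when one of its members is absorbed. Split the passage through a node into two stages.

In the first stage, the leading label waits for its service to start. Either the triple dies, or $u$ is reduced by this wait and stays positive.

The second stage uses fresh variables $T^1,V^1,T^2,V^2,T^3$, whose sum we call $M$. Unless the triple dies, (5) shows that $(u,v)$ changes by
$$(T^2-T^1,\;T^3-T^2)+W^2(1,-1)+W^3(0,1). \tag{18}$$
Here the superscripts number the three labels. The waits satisfy $0\le W^2,W^3\le M$. Moreover, $W^2>0$ requires $u\le M$, and $W^3>0$ requires $v\le M$. Death in this stage requires $u+v\le M$, and it is certain if $T^1\ge u+v$.

For small $\delta>0$, put
$$f=h-e^{-h/2}-\delta uv|z|^{-5/2}.$$
By (17), $\mathcal Lf\le-c|z|^{-5/2}$, and both boundary derivatives in (17) equal $-\delta|z|^{-3/2}$ for $f$. For large $|z|$ we also have $\partial_uf\ge1/(2|z|)$, and the derivatives of $f$ of order $i\ge1$ are $O(|z|^{-i})$.

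Let $\Delta f$ be the change in the second stage, taken as zero on death. Suppose $|z|$ is large and $M\le|z|^{1/4}$. In Taylor's formula for (18), the terms containing the waits add up to at most
$$(W^2+W^3)\big(-c|z|^{-3/2}+CM|z|^{-2}\big)\le0 .$$
The remaining terms have expectation $\sigma_T^2\mathcal Lf+O(|z|^{-3})$. The event $M>|z|^{1/4}$ contributes less than any power of $1/|z|$. So there is $R_0$ such that $E\Delta f\le0$ for $|z|\ge R_0$.

Next, fix values with $T^2=T^3\ne T^1$ and bounded $M$. On this event, (17) gives
$$\Delta f=(T^2-T^1)\,\partial_uh+O(|z|^{-3/2}).$$
After increasing $R_0$, we therefore have $c/|z|\le|\Delta f|\le1$ with probability at least $c$.

Put
$$\Gamma(x)=-\log(e^{-2x}+\ell^{-2}).$$
This function is increasing and concave, and $-C\le\Gamma(f)\le2\log\ell$ when $u,v\ge1$. If $|z|\le\ell$ and $|x-f|\le1$, then $\Gamma''(x)\le-c|z|^2/\ell^2$. Give $\Gamma(f)$ the value $-C$ after death.

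Suppose the first stage ends at $|z|\ge R_0$. That stage has not increased $f$, since $\partial_uf>0$. So the expected change of $\Gamma(f)$ over the node is at most $0$. It is at most $-c/\ell^2$ if $u+v\le\ell$ before the node.

Suppose instead that the first stage ends at $|z|<R_0$. Then the expected change is at most $C$, and the triple dies with probability at least $P(T\ge2R_0)>0$. So the expected number of such nodes is bounded.

Summing the expected changes proves the lemma. ∎

Consider the labels that leave node $n$ live by epoch $t$. Each later absorption creates at most two new triples. So the number of distinct triples ever formed among these labels is at most three times the number of labels.

After any node, at most $2t/\ell$ triples lying in $[0,t]$ have $u+v>\ell$. Summing over nodes $n,\dots,2n-1$, dividing by $t$ and using Lemma 7.2, we obtain
$$n\,(\nu_{2n}-2/\ell)\le C\nu_n\ell^2\log\ell .$$
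Take $\ell=\delta\sqrt{n/\log n}$ with $\delta$ small. Then $\nu_{2n}\le2/\ell+\nu_n/2$ for large $n$. Iteration and monotonicity give
$$\nu_n\le C\sqrt{\frac{\log n}n}. \tag{19}$$

### 7.2 Lower bound on the batch rate

We place tokens on a sparse set of batches and let the tokens overtake all other batches. The tokens then follow a Brownian system in equilibrium, and a token is lost only when three of them nearly meet.

Fix a large $n$, and put
$$m=\lfloor n^{1/1000}\rfloor,\qquad J_0=m^{12},\qquad L=K\sqrt{n/\log n},\qquad\tilde x_k(j)=x_k(j)-sj .$$
The constant $K$ will be chosen at the end. We always let $t\to\infty$ before $n\to\infty$.

Say that label $k$ *visits* the point $x$ if, for some $j\in[J_0,n]$, it is live after node $j$ and
$$|\tilde x_k(j)-x|\le m\sqrt j+m^{14}.$$

**Lemma 7.3.** *Let $x$ be uniform on a fixed translate of $[0,t]$ and independent of the line. The probability that more than $m^{10}$ labels visit $x$ is $o(1/m)$.*

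**Proof.** Fix $J=2^iJ_0\le n$, and put $\eta=m^3/\sqrt J\le1$. For each label live after node $J$, define
$$\beta_k=\max_I\Big(\Big|\sum_{j\in I}(T_{k,j}-s)\Big|-\eta|I|\Big)+\max_jT_{k,j}+\max_jV_{k,j}.$$
Here $j$ ranges over $(J,2J]$, and $I$ ranges over its subintervals, including the empty one.

For small $c$ we have $E\exp\{c\eta(\pm(T-s)-\eta)\}\le1$. A union bound therefore gives $E\beta_k\le C\eta^{-1}\log n$. The $\beta_k$ are independent of nodes $1,\dots,J$.

Feed these labels, at times $\tilde x_k(J)$, into an auxiliary FIFO queue with service times $\beta_k$. Let $B_k$ be their departure times from it. We claim that, whenever $k$ is live after node $j\in[J,2J]$,
$$\tilde x_k(j)+\max_{J<i\le2J}V_{k,i}\le B_k+\eta(j-J). \tag{20}$$
If $k$ has not waited since node $J$, this follows from (5). Otherwise, let $i$ be the last node at which it waited, and let $l<k$ be the label served just before it there. Then
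$$x_k(i)\le x_l(i)+V_{l,i}+T_{k,i},\qquad B_k\ge B_l+\beta_k .$$
So (20) follows by induction on $k$.

Put $H=2m^3\sqrt J+m^{14}$. By (19), the auxiliary queue is busy at $x-H$ with probability at most
$$\nu_JE\beta_k\le Cm^{-3}\log^{3/2}n.$$
If it is idle, (20) shows that no label with $\tilde x_k(J)\le x-H$ visits $x$ during $[J,2J]$.

Waits are nonnegative, so $\tilde x_k(j)\ge\tilde x_k(J)-\beta_k-\eta J$. When the auxiliary queue is idle at $x-H$, every visitor during $[J,2J]$ therefore satisfies
$$x-H<\tilde x_k(J)\le x+H+\beta_k .$$
The expected number of such labels is at most $\nu_J(2H+E\beta_k)\le Cm^8\sqrt{\log n}$. Sum over the $O(\log n)$ values of $J$ and apply Markov's inequality. ∎

**The reference system.** Let $U$ be uniform on $[0,t]$. Put $Y_0(J_0)=U$, and let the gaps $Y_i(J_0)-Y_{i-1}(J_0)$, $1\le i\le2m$, be independent exponential variables with mean $L$. Let $\zeta_{i,j}$ be independent copies of $T-s$. All these variables are independent of one another and of the first $J_0$ nodes. For $j>J_0$ and $i\ge1$, define
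$$Y_0(j)=Y_0(j-1)+\zeta_{0,j}+\frac{\sigma_T^2}L,\qquad Y_i(j)=\max\{Y_i(j-1)+\zeta_{i,j},\,Y_{i-1}(j)\}. \tag{21}$$

Let $Y^B$ be the Brownian version with the same starting points. Thus $Y_0^B$ is a Brownian motion with variance $\sigma_T^2$ and drift $\sigma_T^2/L$. Each $Y_i^B$ is an independent driftless Brownian motion with variance $\sigma_T^2$, reflected upward from $Y_{i-1}^B$. We use two published facts.

- *Brownian Burke theorem* ([21]; [22, Section 3.2]). At each time, the gaps of $Y^B$ are independent exponential variables with mean $L$.
- *Strong approximation* [20]. A centred random walk with an exponential moment can be coupled with a Brownian motion of the same variance so that their distance over $n$ steps exceeds $C\log n+x$ with probability at most $Ce^{-cx}$.

In the supremum norm, reflection is 1-Lipschitz in the barrier and 2-Lipschitz in the driving path. So we can couple the two systems to make $|Y_i(j)-Y_i^B(j)|\le m^2$ for all $i$ and all $j\le n$, with probability tending to one.

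**The tokens.** There are $m$ tokens, numbered $\tau=m+1,\dots,2m$. Each occupies one index of $Y$ and one live label. Token $\tau$ starts at index $\tau$ and at the first live label with $\tilde x_k(J_0)\ge Y_\tau(J_0)$. If these labels are not distinct, no tokens are placed.

Before each node $j+1>J_0$, make the following moves, in a fixed order, until none is possible.

- If the live label just before a token's label has no token and is within distance $m$ of it, the token moves to that label.
- If a token is at index $i\ge1$, index $i-1$ has no token and $Y_i(j)-Y_{i-1}(j)\le m$, the token moves to index $i-1$.

The label of a token at index $i$ then receives the service time $s+\zeta_{i,j+1}$. All other service times and all vacations are drawn independently. A token is *lost* if its label is absorbed.

The assignment depends only on the past, and distinct tokens use distinct indices. So the line has its correct law and is independent of $Y(J_0)$. The tokens keep their order in both systems.

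**The good event.** Let $\mathcal G$ be the event that all of the following hold.

- (G1) Every service or vacation at the first $n$ nodes that meets $[U-n^2,U+n^2]$ lasts at most $m/10$. Every $\lfloor m/2\rfloor$ consecutive slots of this interval bring at least $a$ packets to node 1.
- (G2) The initial gaps of $Y$ exceed $m^{14}$, and $U+mL/2\le Y_{m+1}(J_0)\le Y_{2m}(J_0)\le U+3mL$.
- (G3) $|\sum_{j\in I}\zeta_{i,j}|\le|I|^{1/2}\log^2n$ for every $i$ and every interval $I\subset(J_0,n]$.
- (G4) Each point $Y_\tau(J_0)$ has at most $m^{10}$ visitors.
- (G5) For all admissible $i$ and all integers $j\in[J_0,n]$, we have $|Y_i(j)-Y_i^B(j)|\le m^2$ and $Y^B_{i+1}(j)-Y^B_{i-2}(j)\ge2n^{1/10}$.

Then $P(\mathcal G)\to1$. Conditions (G1)–(G3) follow from standard tail bounds, and (G4) follows from Lemma 7.3. By the Burke theorem, the second part of (G5) fails with probability at most $Cmn(n^{1/10}/L)^3$, which tends to zero.

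Let $P_\tau$ be the value of $\tilde x$ at the label of token $\tau$. Let $Q_\tau$ be the value of $Y$ at its index.

**Lemma 7.4.** *For large $n$, the following hold on $\mathcal G$.*

*(i) Every token satisfies $|P_\tau-Q_\tau|\le2m^{13}$ as long as it exists, up to node $n$. The tokens that survive node $n$ have $P_\tau\in[U,U+4mL]$.*

*(ii) If a token at index $i$ is lost at node $j+1$, then $i\ge2$ and $Y_i^B(j)-Y_{i-2}^B(j)\le m^{14}$.*

**Proof.** By (G1), the departures from node $J_0$ in the relevant range are at most $m^{13}$ apart. So initially $|P_\tau-Q_\tau|\le m^{13}$, and the labels are distinct by (G2).

We first show that
$$|Q_\tau(j)-Y_\tau(J_0)|\le m^{2/3}\sqrt j. \tag{22}$$
By (G3) and the Cauchy–Schwarz inequality, a sum of the $\zeta$ over at most $2m+1$ disjoint intervals of $(J_0,j]$, each with a fixed index, has absolute value at most $\sqrt{(2m+1)j}\,\log^2n$.

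The token's own increments form such a sum, plus nonnegative terms, plus at most $2m$ moves of size at most $m$. This gives the lower bound in (22). For the upper bound, use $Q_\tau\le Y_\tau$ and unroll (21). The result is at most $Y_\tau(J_0)$, plus such a sum, plus $\sigma_T^2j/L$.

The same estimate holds for the displacement of $Y_0$. Since $m^{2/3}\sqrt n=o(mL)$, no token reaches index $0$.

Put $d_\tau=P_\tau-Q_\tau$. Stop the construction at the first move or node after which some $|d_\tau|$ exceeds $m^{14}/2$.

At a node, the service time cancels, and $d_\tau$ changes by $W-\Pi$. Here $W\le m/10$ is the wait of the token's label, and $\Pi\ge0$ is the push caused by the maximum in (21). By (G3), $\Pi\le m$. There are two cases to consider.

- If $W>0$, then by (G1) the preceding live label was within $m$, so it carried an earlier token $\tau'$. Thus $P_\tau\le P_{\tau'}+m$ and $Q_\tau\ge Q_{\tau'}$. The new value of $d_\tau$ is at most the old value of $d_{\tau'}$ plus $2m$.
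- If $\Pi>0$, then by (G3) the preceding index was within $m$, so it carried an earlier token $\tau'$. In the same way, the new value of $d_\tau$ is at least the old value of $d_{\tau'}$ minus $2m$.

Each move or node changes $d_\tau$ by at most $m$. By (22), every label occupied by token $\tau$ up to the stopping instant therefore visits $Y_\tau(J_0)$. Moves go only to smaller labels or indices, so by (G4) the token makes at most $m^{10}+2m$ moves.

Let $E_\tau$ be the largest value of $|d_\tau|$ up to the stopping instant. The preceding bounds give
$$E_\tau\le\max\Big\{m^{13},\ \max_{\tau'<\tau}E_{\tau'}+2m\Big\}+2m^{11}.$$
By induction over the $m$ tokens, $E_\tau\le2m^{13}$. So the construction is never stopped. Together with (22) and (G2), this proves (i).

For (ii), suppose the token's label $k$ is absorbed by $l$. Then $l$ was still waiting when $k$ arrived. Under the single vacation rule, $l$ can wait only for the service of an earlier label $l'$, or for the one vacation after that service.

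By (G1), $l'$ arrived at most $3m/10$ slots before $k$. So the two live labels before $k$ are within $m$ of it. Since no move was possible, both carry tokens. By (i), $Y_i(j)-Y_{i-2}(j)\le m+4m^{13}$, and (G5) gives (ii). ∎

**Proof of Theorem 7.1.** The lower bound on $\bar r_n$ is (19). For the upper bound, we count lost tokens.

Fix $i\ge2$, and put $u=Y^B_{i-1}-Y^B_{i-2}$ and $v=Y^B_i-Y^B_{i-1}$. On $\mathcal G$, a loss at index $i$ requires $u+v\le m^{14}$.

Between two such losses, a token must move from index $i+1$ to index $i$. At that moment $Y_{i+1}-Y_i\le m$, so (G5) gives $u+v\ge n^{1/10}$. Hence the number of losses at index $i$ is at most
$$\mathcal N+1_{\{u(n)+v(n)<n^{1/10}\}},$$
where $\mathcal N$ counts the upcrossings of $u+v$ from $m^{14}$ to $n^{1/10}$ during $[J_0,n]$. The indicator has expectation $o(1)$.

Put $h_1=14\log m+1$. Choose a smooth convex function $\Theta$ that vanishes below $h_1$, has slope one above $h_1+1$, and satisfies $\Theta''\le C$. Each upcrossing takes $\Theta(h)$ from $0$ to at least $(\log n)/12$.

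Apply Itô's formula to $\Theta(h(u,v))$ and use (17). The reflections of $Y^B_{i-1}$ and $Y^B_i$ contribute nothing. The reflection or drift of $Y^B_{i-2}$ reduces $u$, and so contributes a nonincreasing term. What remains is a martingale and an increasing term whose rate is at most
$$C|z|^{-2}\,1_{\{h_1\le h\le h_1+1\}} .$$
By the Burke theorem, the density of $(u,v)$ is at most $L^{-2}$. So this rate has expectation at most $C/L^2$. The upcrossing inequality gives
$$\frac{\log n}{12}\,E\mathcal N\le\frac{Cn}{L^2}=\frac{C\log n}{K^2}.$$

Summing over $i$, the expected number of tokens lost on $\mathcal G$ is at most $2m(C/K^2+o(1))$. Choose $K$ so that this is at most $m/4$ for large $n$.

By Lemma 7.4(i), the expected number of live labels with $\tilde x_k(n)\in[U,U+4mL]$ is then at least $m/2$. Since $U$ is uniform and independent of the line, this expectation tends to $4mL\nu_n$ as $t\to\infty$. Hence $\nu_n\ge1/(8L)$, that is,
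$$\bar r_n\le8\Lambda K\sqrt{n/\log n}$$
for all large $n$. The remaining values of $n$ are covered by enlarging $C$. ∎

## 8. Performance measures and numerical illustration

The theorems give the following measures.

- *Server utilization.* Under Theorem 5.1(i), the fraction of time that node $n$ is busy, $\sum_r s_r\nu_n(r)$, tends to $\rho$. The mean service time of a packet tends to $s_b$. Neither limit depends on $a$, on the vacations or on the laws $T_r$ with $r<b$.
- *Delay.* Under Theorem 5.1(ii), the mean service time of a packet at node $n$ is at least $q(1)\min\{e^{c(n-1)},b/4\}$.
- *Headers.* The number of headers sent per packet over $n$ nodes is $\sum_{j\le n}1/\bar r_j$. Under Theorem 6.1 it is asymptotic to $2\sqrt n/(\Lambda\sigma\sqrt\pi)$. Under Theorem 7.1 it is of order $\sqrt{n\log n}$.

**Example 1.** Example 2 of [1] has $a=15$, $b=25$, $\Lambda=0.3$ and three-phase negative binomial service with $s_r=2r-20$. In a line of these nodes, the server content tends to $25$, the mean service time to $30$ slots and the utilization to $0.36$. If the formula for $s_r$ is continued beyond $25$, then (H1) holds and (H2) holds with $\rho_0=0.6$. So $\Theta(\log b)$ nodes nearly fill any capacity $b$.

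**Example 2.** Keep $\Lambda=0.3$ and take $b=\infty$. Let $T$ be three-phase negative binomial with mean $10$, and let $V$ be geometric with mean $5$. Then $\operatorname{Var}T=70/3$ and $\operatorname{Var}R=20$. Under multiple vacation, $\bar r_n/\sqrt n\to0.3\sqrt{130\pi/3}\approx3.50$. Under single vacation, $\bar r_n/\sqrt n\to0$.

## 9. Conclusion

For the light-tailed, unbounded service laws considered here, the server content at the first node does not persist along a route. With finite capacity, batches become full at every positive stable load. Under (H1) and (H2), they become nearly full within a number of nodes logarithmic in the capacity. With unbounded capacity and size-independent service, single and multiple vacation give different orders of growth when vacations are unbounded and aperiodic.

We have not determined the exact exponential rate in Theorem 5.1, nor the constant and the limit law in Theorem 7.1.

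## References

1. S. Pradhan, N. Nandy, Modeling and analysis of a discrete-time group-arrival and batch-size-dependent service queue with single and multiple vacation, arXiv:2007.08640.
2. N. Nandy, S. Pradhan, On the joint distribution of an infinite-buffer discrete-time batch-size-dependent service queue with single and multiple vacation, arXiv:2005.11104.
3. M. F. Neuts, A general class of bulk queues with Poisson input, Ann. Math. Statist. 38 (1967) 759–770.
4. A. Banerjee, U. C. Gupta, Reducing congestion in bulk-service finite-buffer queueing system using batch-size-dependent service, Perform. Eval. 69 (2012).
5. Y. Inoue, Queueing analysis of GPU-based inference servers with dynamic batching: a closed-form characterization, arXiv:1912.06322.
6. T. Takine, The gated-service M/GI/1 queue with single vacations and its application to batch-service queues, arXiv:2604.10891.
7. Y. Xu, S. Zhou, Z. Niu, SMDP-based dynamic batching for improving responsiveness and energy efficiency of batch services, arXiv:2501.02181.
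8. T. Mountford, B. Prabhakar, On the weak convergence of departures from an infinite series of ·/M/1 queues, Ann. Appl. Probab. 5 (1995).
9. J. B. Martin, Batch queues, reversibility and first-passage percolation, arXiv:0902.2026.
10. N. D. Vvedenskaya, Yu. M. Sukhov, The limiting departure flow in an infinite series of queues, Probl. Peredachi Inf. 31(3) (1995) 100–111.
11. B. N. Vellambi, N. Torabkhani, F. Fekri, Throughput and latency in finite-buffer line networks, arXiv:1012.2628.
12. C. R. Doering, D. ben-Avraham, Interparticle distribution functions and rate equations for diffusion-limited reactions, Phys. Rev. A 38 (1988).
13. J. L. Spouge, Exact solutions for a diffusion-reaction process in one dimension, Phys. Rev. Lett. 60 (1988).
14. P. L. Krapivsky, Diffusion-limited aggregation processes with 3-particle elementary reactions, arXiv:cond-mat/9403041.
15. B. P. Lee, Renormalization group calculation for the reaction $kA\to\emptyset$, arXiv:cond-mat/9311064.
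16. S. R. S. Varadhan, R. J. Williams, Brownian motion in a wedge with oblique reflection, Comm. Pure Appl. Math. 38 (1985).
17. S. Aspandiiarov, R. Iasnogorodski, M. Menshikov, Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant, Ann. Probab. 24 (1996).
18. J. B. Martin, B. Prabhakar, Fixed points for multi-class queues, arXiv:1003.3024.
19. P. W. Glynn, W. Whitt, Departures from many queues in series, Ann. Appl. Probab. 1 (1991).
20. J. Komlós, P. Major, G. Tusnády, An approximation of partial sums of independent RV's and the sample DF, I and II, Z. Wahrsch. Verw. Gebiete 32 (1975) and 34 (1976).
21. N. O'Connell, M. Yor, Brownian analogues of Burke's theorem, Stochastic Process. Appl. 96 (2001).
22. P. L. Ferrari, H. Spohn, T. Weiss, Brownian motions with one-sided collisions: the stationary case, arXiv:1502.01468.
23. S. P. Meyn, R. L. Tweedie, Markov Chains and Stochastic Stability, Springer, 1993.
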